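# A short proof of path consistency for the non-negative garrotte

Claude

*Autonomous unpublished manuscript*

**Summary.** Yuan and Lin (2007) showed that the non-negative garrotte, started from any consistent estimate and suitably tuned, is consistent for both the set of important variables and their coefficients. We prove their theorem from one comparison of two values of the garrotte criterion. The resulting inequality first bounds the residual, which removes all redundant variables at once. The same inequality then gives the rate of convergence. No matrix is inverted, no auxiliary problem is solved and the number of predictors never enters. We also make explicit two conventions on which the original statement depends, and show that it is false without them.

*Keywords*: Basic inequality; Non-negative garrotte; Path consistency; Variable selection

## 1. Introduction

Suppose that a response $Y\in\mathbb R^n$ and a design $X=(X_1,\ldots,X_p)$ are related by

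$$Y=X\beta+\varepsilon, \tag{1}$$

where $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$ and $\sigma>0$ is fixed. The design is either non-random or has a law that does not involve $\beta$. Its columns are standardized so that $\|X_j\|^2=n$; using $n-1$ instead makes no difference. The number $p$ may vary with $n$ in any way.

The non-negative garrotte of Breiman (1995) rescales the co-ordinates of an initial estimate $b=\hat\beta^{\rm init}$. Put $Z_j=b_jX_j$ and $Z=(Z_1,\ldots,Z_p)$. For a non-random $\lambda=\lambda_n>0$, let $d$ be any minimizer of

$$\frac12\|Y-Zd\|^2+n\lambda\sum_{j=1}^p d_j,\qquad d_1,\ldots,d_p\geqslant0. \tag{2}$$

A minimizer exists because the criterion is continuous and coercive on this set. The garrotte estimate is $\hat\beta^{\rm NG}_j=b_jd_j$.

Theorem 1 of Yuan and Lin (2007) says that, if $\lambda$ tends to 0 more slowly than the error of $b$, the garrotte discards the redundant variables and estimates the other coefficients with error $O_p(\lambda)$. Their proof sorts the variables into four random classes, inverts a partitioned Gram matrix by means of a Schur complement, expands its blocks and then solves a second, unconstrained, problem. Zou (2006) obtained selection consistency for fixed $p$ and a least squares initial estimate. Zhang *et al.* (2008) treated growing models and smaller $\lambda$. They started from a characterization of exact recovery in terms of the inverse Gram matrix of the important variables, and their conditions involve $\log p$. Chatterjee *et al.* (2025) reached a similar conclusion for a relative of the garrotte that is built from univariate fits, again with a restriction on $p$.

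The arguments closest to ours concern the adaptive lasso with fixed $p$; see proposition 3 and theorem 6 of Amann and Schneider (2018), and theorem 5.1 and proposition 5.2 of Ghosh *et al.* (2026). They first obtain a rate for the whole coefficient vector from the so-called basic inequality (Bühlmann and van de Geer, 2011), and then insert this rate in a first-order condition. They use the convergence of $X'X/n$ and the tightness of the whole vector $X'\varepsilon/\sqrt n$, which are unavailable when $p$ grows.

We take the two steps in the opposite order. Selection needs no rate, only a crude bound on the residual, and the basic inequality supplies that bound before its square is expanded. Once selection is settled, the inequality involves only the important variables. The ingredients are not new. Excluding a variable through a bound on the residual is the principle of safe screening (El Ghaoui *et al.*, 2012), and related bounds occur in expressions (24) and (25) of Yuan and Lin (2007) and in proposition 6.2 of Ghosh *et al.* (2026). Our contribution is the arrangement, in which one inequality serves both purposes for every $p$.

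Section 2 states the theorem and relates it to the original formulation. Section 3 gives two examples that mark its limits, and Section 4 concludes. The proofs are in Appendix A.

## 2. Path consistency

Write $\mathcal I=\{j:\beta_j\neq0\}$, $s=\#\mathcal I$ and $\rho=\min_{j\in\mathcal I}|\beta_j|$, with $\rho=1$ if $\mathcal I$ is empty. The non-zero coefficients are regarded as fixed while $n$ and $p$ grow. More generally, they may vary with $n$ provided that

$$s=O(1),\qquad 1/\rho=O(1). \tag{3}$$

This convention is in force unless stated otherwise. It is implicit in Yuan and Lin (2007): their equation (32) treats the reciprocals of the non-zero coefficients as bounded, and their expression (24) uses $Y'Y=O_p(n)$, which for a non-degenerate design forces $s\rho^2\leqslant\|\beta\|^2=O(1)$. Section 3 shows that neither half of condition (3) can simply be dropped.

### 2.1. Non-negative garrotte

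**Theorem 1.** Suppose that

(a) $\max_j|b_j-\beta_j|=O_p(\delta_n)$ and

(b) for some constant $\kappa>0$, all eigenvalues of $X'X/n$ are at least $\kappa$ with probability tending to 1.

Let $\lambda\to0$ with $\delta_n=o(\lambda)$. Then

$$P(\hat\beta^{\rm NG}_j=0\text{ for all }j\notin\mathcal I)\to1, \tag{4}$$

$$\|\hat\beta^{\rm NG}-\beta\|=O_p(\lambda+n^{-1/2}). \tag{5}$$

If $b$ is $\delta_n$ consistent in the ordinary sense, i.e. condition (a) holds whatever the values of the non-zero coefficients, then $\|\hat\beta^{\rm NG}-\beta\|=O_p(\lambda)$.

Result (4) and the last assertion are the conclusions of Yuan and Lin's theorem, stated here for all co-ordinates simultaneously. Since $\rho$ is bounded away from 0, the selected set equals $\mathcal I$ with probability tending to 1. Thus the solution path contains an estimate that is consistent in both selection and estimation, which is the meaning of path consistency.

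### 2.2. Rate of convergence

The second convention concerns the term $n^{-1/2}$ in result (5). This term is absent from the original proof because the identity displayed there between equations (31) and (32) omits the noise. It can be deleted when

$$n^{-1/2}=O(\lambda). \tag{6}$$

For an estimator that is consistent in the ordinary sense, condition (6) is automatic. In fact it is enough to let a single coefficient vary.

**Lemma 1.** Let $\lambda\to0$ with $\delta_n=o(\lambda)$. Suppose that condition (a) holds whenever one coefficient $\beta_k$ is given any fixed value in an interval of positive length, the other coefficients being unchanged. Then condition (6) holds.

This is a form of the classical fact that superefficiency is confined to exceptional parameter values (Le Cam, 1953; Bahadur, 1964). We include a proof for completeness.

If condition (a) is assumed at just one $\beta$, then condition (6) may fail. An instance is the constant guess $b=\beta$ with $\delta_n=n^{-2}$ and $\lambda=n^{-1}$. But whenever condition (6) fails, so does the rate $O_p(\lambda)$.

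**Lemma 2.** Assume conditions (a) and (b), and let $\lambda\to0$ with $\delta_n=o(\lambda)$. If $\mathcal I$ is not empty and $\max_{j\in\mathcal I}|\hat\beta^{\rm NG}_j-\beta_j|=O_p(\lambda)$, then condition (6) holds.

So, on either reading of condition (a), result (5) gives the originally stated rate in every case in which that rate is true.

### 2.3. Weaker conditions

The proof uses condition (b) only for vectors that are supported on $\mathcal I$. It is therefore enough to bound the eigenvalues of $X_{\mathcal I}'X_{\mathcal I}/n$ from below, and $p$ may exceed $n$. Results (4) and (5) use only the mean and covariance of the noise.

The proof also applies unchanged to growing models. If condition (3) is replaced by $\delta_n=o(\rho)$ and $\lambda s=O(1)$, then result (4) still holds and

$$\|\hat\beta^{\rm NG}-\beta\|=O_p\{\sqrt s\,(\lambda/\rho+n^{-1/2})\}. \tag{7}$$

Finally, if $Y'Y=O_p(n)$, result (4) needs neither condition (3) nor condition (b). Comparison with $d=0$ gives $\|Y-Zd\|\leqslant\|Y\|$, so the selection step of the proof applies with $R=\|Y\|/\sqrt n$.

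## 3. Examples

The following examples show why condition (3) is present; they play no part in the proof of theorem 1. In both, conditions (a) and (6) hold and the eigenvalues of $X'X/n$ lie in $[\frac12,\frac32]$. Write $\xi=X'\varepsilon/n$ and $r=Y-Zd$. By convexity, $d\geqslant0$ minimizes criterion (2) if and only if

$$Z_j'r/n\leqslant\lambda\ \text{ for all }j,\quad\text{with equality when }d_j>0. \tag{8}$$

### 3.1. Example 1

Small coefficients can spoil the rate for a large one. Take $p=\lfloor n^{1/8}\rfloor$, $\lambda=p^{-2}$ and $\beta_j=1/j$, so that $\beta_p=\sqrt\lambda$. Let $X_1'X_p/n=\frac12$, with all other pairs of columns orthogonal. Let $b$ be the least squares estimate, for which we may take $\delta_n=\sqrt{p/n}=o(\lambda)$.

The minimization over $(d_1,d_p)$ separates from the rest and is almost surely strictly convex. Consider the point given by

$$b_1d_1=1+\tfrac12\sqrt\lambda+\xi_1-\lambda/b_1,\qquad d_p=0.$$

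There $Z_1'r/n=\lambda$ and $Z_p'r/n=\{\frac34+o_p(1)\}\lambda$. By condition (8), this point is the minimizer with probability tending to 1. Hence $\hat\beta^{\rm NG}_1-\beta_1=\{\frac12+o_p(1)\}\sqrt\lambda$, which is not $O_p(\lambda)$. The calculation is the same if $\beta_2,\ldots,\beta_{p-1}$ are replaced by 0, in which case $s=2$.

### 3.2. Example 2

Many large coefficients can spoil selection. Take $m=\lfloor n/2\rfloor$, $p=m+1$, $\lambda=n^{-1/4}$ and $\beta=(0,1,\ldots,1)'$. Let $X_2,\ldots,X_p$ be orthogonal, with $X_1'X_j/n=1/(2\sqrt m)$ for $j\geqslant2$. Form $b$ by adding $n^{-1/3}$ to each least squares coefficient. The largest least squares error is $O_p\{\sqrt{\log(n)/n}\}$, so condition (a) holds with $\delta_n=n^{-1/3}$.

Suppose that $d_1=0$. Outside an event of vanishing probability, orthogonality gives $b_jd_j=1+\xi_j-\lambda/b_j$ for all $j\geqslant2$. Then

$$\frac{Z_1'r}{n}=b_1\Big\{\xi_1+\frac1{2\sqrt m}\sum_{j\geqslant2}\Big(\frac\lambda{b_j}-\xi_j\Big)\Big\}=\{\tfrac12+o_p(1)\}\,n^{-1/3}\sqrt m\,\lambda .$$

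Since $n^{-1/3}\sqrt m\to\infty$, this violates condition (8) with probability tending to 1. Thus $P(\hat\beta^{\rm NG}_1=0)\to0$, although $\beta_1=0$ and $\rho=1$.

## 4. Conclusion

Path consistency of the garrotte follows from comparing its shrinking factors with those that reproduce $\beta$ exactly. The comparison shows that the residual has length $O_p(\sqrt n)$, so no variable whose initial estimate is $o_p(\lambda)$ can enter the model. With those variables gone, the same comparison bounds the error in the others. The only facts about the noise behind results (4) and (5) are the expectations of $\|\varepsilon\|^2$ and $\|X_{\mathcal I}'\varepsilon\|^2$, and neither involves $p$.

## Appendix A

### A.1. Proof of theorem 1

Put $h=\hat\beta^{\rm NG}-\beta$, $e=\max_j|b_j-\beta_j|$ and $R=(\|\varepsilon\|^2/n+4\lambda s)^{1/2}$. Since $e=o_p(\lambda)$ and $R=O_p(1)$, with probability tending to 1 the eigenvalue bound (b) holds and

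$$e\leqslant\rho/2,\qquad eR<\lambda. \tag{9}$$

We work on this event.

Let $c_j=\beta_j/b_j$ for $j\in\mathcal I$ and $c_j=0$ otherwise. Then $Zc=X\beta$, and $0\leqslant c_j\leqslant2$ because $e\leqslant\rho/2$. Criterion (2) is no larger at $d$ than at $c$. Using $Y-Zd=\varepsilon-Xh$ and $d\geqslant0$, we obtain

$$\|\varepsilon-Xh\|^2\;\leqslant\;\|\varepsilon\|^2+2n\lambda\sum_{j\in\mathcal I}(c_j-d_j)\;\leqslant\;nR^2. \tag{10}$$

*Selection.* If $d_j>0$, the derivative of criterion (2) in $d_j$ vanishes, so by the Cauchy–Schwarz inequality

$$\lambda=b_jX_j'(\varepsilon-Xh)/n\leqslant|b_j|R. \tag{11}$$

For $j\notin\mathcal I$ this is impossible, because $|b_j|R\leqslant eR<\lambda$. Hence $d_j=h_j=0$ for all $j\notin\mathcal I$, which proves result (4).

*Estimation.* For $j\in\mathcal I$ we have $c_j-d_j=-h_j/b_j$ and $|b_j|\geqslant\rho/2$. As $h$ vanishes outside $\mathcal I$, expanding the square in inequality (10) gives

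$$\kappa\|h\|^2\leqslant\frac{\|Xh\|^2}{n}\leqslant2\sum_{j\in\mathcal I}h_j\Big(\frac{X_j'\varepsilon}{n}-\frac{\lambda}{b_j}\Big)\leqslant2\|h\|\Big(\frac{\|X_{\mathcal I}'\varepsilon\|}{n}+\frac{2\lambda\sqrt s}{\rho}\Big). \tag{12}$$

Since $E\|X_{\mathcal I}'\varepsilon\|^2=ns\sigma^2$, this proves bound (7), and hence result (5).

The last assertion of the theorem follows from result (5) and lemma 1 or, if $\mathcal I$ is empty, from result (4). ∎

### A.2. Proof of lemma 1

Let $P_t$ be the law of the data when $\beta_k=t$, and put $\pi_n(t)=P_t(|b_k-t|<\lambda)$. The Kullback–Leibler divergence between $P_t$ and $P_{t+2\lambda}$ is $2n\lambda^2/\sigma^2$. Pinsker's inequality (Tsybakov (2009), lemma 2.5) states that, under two laws with divergence $K$, the probabilities of any event differ by at most $\sqrt{K/2}$. The events $\{|b_k-t|<\lambda\}$ and $\{|b_k-t-2\lambda|<\lambda\}$ are disjoint, so

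$$\pi_n(t)+\pi_n(t+2\lambda)\leqslant1+\lambda\sqrt n/\sigma. \tag{13}$$

Average over $t$ in the given interval, which we may take to have finite length $L$. There $\pi_n(t)\to1$ for each $t$, so the average of the first term tends to 1 by bounded convergence. The average of the second term differs from it by at most $2\lambda/L\to0$. Therefore $\liminf\lambda\sqrt n\geqslant\sigma$. ∎

### A.3. Proof of lemma 2

Take $j\in\mathcal I$. With probability tending to 1, $h$ vanishes outside $\mathcal I$, $|b_j|\geqslant\rho/2$ and $|h_j|<\rho$. The last of these implies that $d_j>0$, and the equality in expression (11) gives

$$\Big|\frac{X_j'\varepsilon}{n}\Big|=\Big|\frac\lambda{b_j}+\frac{X_j'Xh}{n}\Big|\leqslant\frac{2\lambda}\rho+s\max_{k\in\mathcal I}|h_k|=O_p(\lambda).$$

Since $X_j'\varepsilon/n\sim\mathcal N(0,\sigma^2/n)$, condition (6) follows. ∎

## References

Amann, N. and Schneider, U. (2018) Uniform asymptotics and confidence regions based on the adaptive lasso with partially consistent tuning. *Preprint* arXiv:1810.02665.

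Bahadur, R. R. (1964) On Fisher's bound for asymptotic variances. *Ann. Math. Statist.*, **35**, 1545–1552.

Breiman, L. (1995) Better subset regression using the nonnegative garrote. *Technometrics*, **37**, 373–384.

Bühlmann, P. and van de Geer, S. (2011) *Statistics for High-dimensional Data*. Berlin: Springer.

Chatterjee, S., Hastie, T. and Tibshirani, R. (2025) Univariate-guided sparse regression. *Preprint* arXiv:2501.18360.

El Ghaoui, L., Viallon, V. and Rabbani, T. (2012) Safe feature elimination in sparse supervised learning. *Pacif. J. Optimizn*, **8**, 667–698.

Ghosh, S., Gupta, S. and Ghosh, S. (2026) L-PASSO: adaptive log-penalized variable selector, with sparse selection and robustness to the pilot estimator. *Preprint* arXiv:2610.38092.

Le Cam, L. (1953) On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. Calif. Publ. Statist.*, **1**, 277–330.

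Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*. New York: Springer.

Yuan, M. and Lin, Y. (2007) On the non-negative garrotte estimator. *J. R. Statist. Soc.* B, **69**, 143–161.

Zhang, J., Jeng, X. J. and Liu, H. (2008) Some two-step procedures for variable selection in high-dimensional linear regression. *Preprint* arXiv:0810.1644.

Zou, H. (2006) The adaptive Lasso and its oracle properties. *J. Am. Statist. Ass.*, **101**, 1418–1429.
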